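# Causal Prediction under Endless Confounding: Generic Identification in Dynamic Causal Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that each day a fresh hidden cause acts on both today's and tomorrow's value of a quantity. The confounders then chain its whole history together, and the hedge criterion says that the effect of today on tomorrow cannot be identified. We ask whether this verdict describes typical models or only exceptional ones, when domains are finite and mechanisms do not change over time.

The answer depends on whether the confounding ends. A hedge in a finite confounded component is an obstruction even for typical models. Infinite chains of confounders can instead be removed using observational data alone. We prove a necessary and sufficient graphical criterion for a class of dynamic causal networks that contains all those of finite time span. In particular, if each series takes at least three values and is confounded only with its own past, every causal effect is identified in almost every model. This holds for all directed edges, all lags and all sizes of the hidden domains, which need not be known. No other pattern of confounding has this property.

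## 1 Introduction

### 1.1 Hidden Confounders and Time

When traffic is slow on two consecutive days, the first jam may have caused the second, or one unrecorded incident may have caused both. To predict what clearing the road would achieve, we must separate these explanations.

Blondel (2023), following Blondel, Arias and Gavaldà (2017), studies such problems in dynamic causal networks (DCNs). These are bi-infinite causal graphs with finite-valued variables and recurring mechanisms. The thesis distinguishes static hidden confounders, which stay in one time slice, from dynamic ones, which cross slices. It restricts attention to a finite *dynamic time span*, meaning that chains of confounders come to an end. A variable confounded with its own next value is therefore excluded.

The excluded case looks like the worst one, since it can contain infinitely many hedges. However, an endless chain also leaves traces of each confounder in arbitrarily many observations on both sides of it. Our question is: **which hedges of a DCN still obstruct identification once a null set of parameters is discarded?**

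### 1.2 Causal Prediction in Dynamic Systems

Shpitser and Pearl (2006) show that hedges characterize non-identifiability in finite graphs. Jahn, Karnik and Schulman (2025) bound the window needed to find a hedge in a periodic graph. Their mechanisms may vary with time, and they require identification in every model.

Hochsprung, Runge and Gerhardus (2025) are closest to our question. They give sufficient conditions for generic identification without auxiliary variables in linear autoregressions, whose hidden series may be autocorrelated. Thams et al. (2022) use instrumental series, also in linear models. The identification of ARMA systems (Hannan, 1969) is a classical linear ancestor of our positive result. We assume no functional form, and we also prove necessity.

Miao, Geng and Tchetgen Tchetgen (2018) and Tennenholtz, Shalit and Mannor (2020) use a proxy that the treatment does not affect. Hu and Shum (2012) and Nair and Jiang (2021) can use later observations, by recovering the hidden state through an eigendecomposition. Allman, Matias and Rhodes (2009) generically recover the parameters of hidden Markov models. In our networks, every later observation may be affected by the treatment, and the hidden parameters are in general not identifiable.

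Three of our tools are borrowed. Uniqueness of minimal linear realizations is classical; see Ito, Amari and Kobayashi (1992). The use of matrix algebras to localize a change of basis comes from tensor networks (Molnár et al., 2018). Our counterexamples combine the parity idea of Shpitser and Pearl with perturbations in the manner of Evans (2018).

### 1.3 Contributions

- We show that balanced confounding of infinite span can generically be removed (Theorem 14). For a single chain we give an explicit algorithm (Theorem 15).
- We show that a hedge meeting each series at most once remains an obstruction for generic models, in every DCN (Theorem 17).
- We deduce a complete criterion for the networks of Definition 6 (Theorem 19), and we determine all confounding patterns that are harmless for every choice of directed edges (Corollary 20).

As an example, take several ternary series. Join every two variables that are $1,\dots,L$ slices apart by both a directed edge and a hidden confounder, with all confounders of the same unknown size. Each of these directed edges forms a hedge. Nevertheless, in almost every such model the observational law determines the effect of every intervention, including interventions spread over several slices.

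## 2 Background

### 2.1 Dynamic Causal Networks

The graph has vertices $(i,t)$, where $i\in\{1,\dots,n\}$ is a *series* and $t\in\mathbb Z$. It is acyclic and invariant under time shifts. Directed edges never go back in time, and all edges have lag at most $L$, where $L\ge1$.

Each bidirected edge is a hidden confounder, *static* if its lag is $0$ and *dynamic* otherwise. The shifts of one confounder form a *type*. Series $i$ takes values in $\{0,\dots,q_i-1\}$, with $q_i\ge2$.

**Definition 1 (Model).** A model with size vector $k=(k_e)$ consists of:

- a distribution $p_e$ on $k_e$ values for each type $e$;
- a conditional distribution $K_i$ for each series, giving the value of a vertex from its parents and its incident confounders.

All confounders are independent and all probabilities are positive. These models form a product $\Theta_k$ of open simplices. We write $K_w$ for the mechanism at vertex $w$.

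Realize each mechanism with an independent uniform noise that produces the value $0$ whenever it falls below some $\delta>0$. A *reset* is a run of $L$ slices in which every noise falls below $\delta$. Resets almost surely occur arbitrarily far in the past. So the process is uniquely defined, with or without an intervention on a finite set.

The last $L$ slices, together with the confounders reaching later slices, form an irreducible finite Markov chain. Hence observational and interventional probabilities of finitely many variables are rational functions on $\Theta_k$.

Throughout, $X$ and $Y$ are disjoint finite sets of vertices.

**Definition 2 (Generic Identifiability).** $P(Y|do(X))$ is generically identifiable over a set $\mathcal K$ of size vectors if a Lebesgue-null set can be removed from each $\Theta_k$, $k\in\mathcal K$, so that any two remaining models with the same observational law agree on $P(Y|do(X=x))$ for all $x$. The two models may have different sizes.

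Some exceptions are unavoidable. Let $U_t$ be uniform signs and $\xi_t,\eta_t$ signs of mean $1/2$, all independent. Put $V_t=(G_t,H_t)$, where $G_t=U_t\xi_t$ and $H_t=G_{t-1}U_{t-1}\eta_t$. The $V_t$ are i.i.d. with $E[H_t]=1/4$, so a model without any causal effects has the same law. Yet intervening on $V_0$ gives $E[H_1]=0$.

### 2.2 C-factors and Hedges

For a finite vertex set $S$, the *C-factor* $Q[S](v)$ is the expectation of $\prod_{w\in S}K_w$ over the confounders, at the observed configuration $v$. It is the product of the C-factors of the *C-components* of $S$, which are its components under bidirected edges.

Let $An$ be the set of vertices with a directed path to $Y$ that avoids $X$, including $Y$ itself.

**Definition 3 (Hedge).** A hedge for $P(Y|do(X))$ is a pair of finite, bidirected-connected sets $F'\subset F$ such that $F'\subseteq An$, $F$ meets $X$, and every vertex of $F$ has a directed path within $F$ to $F'$.

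**Lemma 4 (Tian, 2002; Tian and Pearl, 2002).** In a finite causal model with a positive law:

1. The C-factor of a C-component $D$ is $\prod_{w\in D}P(v_w\mid\text{predecessors of }w)$, for any topological order.
2. Let $D'\subseteq D$ be bidirected-connected. Either $Q[D']$ is obtained from $Q[D]$ by a formula depending only on the graph, or there is a bidirected-connected $F$ with $D'\subsetneq F\subseteq D$ in which every vertex has a directed path to $D'$.

## 3 Notation and Basic Lemmas

**Definition 5 (Groups and Units).** A *group* is a maximal set of series connected by confounders. A *unit* is a maximal set of series connected by static confounders; we also use the word for its copy in one slice. The C-components within a group are shifts of one another. The group has *finite span* if they are finite, and *infinite span* otherwise.

**Definition 6 (Admissible Graphs, Balanced Sizes).** A group $C$ of infinite span is *self-driven* if:

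- each $i\in C$ has an edge $(i,t-d_i)\to(i,t)$, and no directed edge from series $i$ into $C$ has lag greater than $d_i$;
- its units can be numbered $1,\dots,c$ so that every lag-$0$ directed edge within $C$ goes to a strictly later unit.

A graph is *admissible* if each group of infinite span is self-driven or is a single series, and $q_i\ge3$ in these groups.

A size vector is *balanced* if, at each vertex of these groups, the product of the sizes of the confounders shared with earlier slices equals the corresponding product for later slices.

A single series is balanced for all sizes. If it has infinite span and any directed edge to itself, it is self-driven.

**Lemma 7 (Truncation).** Let $S_m$ be finite sets, disjoint from $X$, that contain all vertices of $An$ later than time $-m$. Then
$$P(y|do(x))=\lim_{m\to\infty}\ \sum_{v_{S_m\setminus Y}}Q[S_m](v),$$
where $v$ equals $x$ on $X$, $y$ on $Y$, and $0$ outside $S_m\cup X$. For fixed $\delta>0$, the convergence is uniform over models with all $K_i(0|\cdot)\ge\delta$, even if other entries vanish.

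*Proof:* The sum is the probability of $y$ when all vertices outside $S_m$ are forced. Run this model and the model under $do(x)$ with the same noises and confounders. Suppose a reset occurs after $-m$ and before $X\cup Y$. The two runs agree on $An$ within the reset. They also agree on $An$ afterwards, because parents of $An$ lie in $An\cup X$. The probability of such a reset tends to $1$. ∎

We next describe one group $C$ by matrices. Cut time between two slices.

- The *state* $s$ lists the values of the observed vertices before the cut that have a child in $C$ after it.
- If the next slice has values $v$, the next state is written $sv$. Any state can be reached from any other in $L$ steps.
- $\Omega$ is the set of joint values of the confounders of $C$ that cross the cut.

Define an $\Omega\times\Omega$ matrix $T(s,v)$, with rows referring to the cut before a slice and columns to the cut after it. An entry is zero unless its row and column agree on shared confounders. Otherwise it is the product of the mechanisms of $C$ in the slice and the probabilities of the dynamic confounders starting there, averaged over the static ones.

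The matrix $T(0,0)^L$ is positive. Let $\alpha$ be the left Perron vector of $T(0,0)$, normalized by $\alpha\mathbf 1=1$. With $s_0=0$ and $s_t=s_{t-1}v_t$, put
$$f_C(v_1,\dots,v_m)=\alpha\,T(s_0,v_1)\cdots T(s_{m-1},v_m)\,\mathbf 1 .$$

**Lemma 8 (Observable Factors).** The observational law determines every $f_C$, and $Q[D]$ for every finite C-component $D$.

*Proof:* Condition on the $r+L$ slices ending at time $0$ being zero. The confounders crossing time $0$ then have law proportional to $\mu\,(\bigotimes_C T_C(0,0))^r$, for a fixed probability vector $\mu$. By the Perron–Frobenius theorem, this law tends to $\bigotimes_C\alpha_C$.

So the conditional law of slices $1,\dots,m$ tends to that of a finite causal model. In it, each group receives from the past one independent hidden variable, with law $\alpha_C$. The set $C\times[1,m]$ is a union of C-components of this model, with C-factor $f_C$. A shift of $D$ lying in slices $L+1,\dots,m$ is a C-component with C-factor $Q[D]$. Apply Lemma 4(1). ∎

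## 4 Identification of DCN with Infinite Time Span

We show that $f_C$ determines the matrices $T$ up to changes of basis. We then show that every such change of basis is compatible with interventions on units.

### 4.1 Non-Degenerate Models

Let $C$ be a self-driven group in an admissible graph, and let the sizes be balanced. For one unit in slice $t$, use this notation:

- $x$: its value;
- $a$: the values of the vertices $(i,t-d_i)$, for $i$ in the unit;
- $z$: the values of its other parents;
- $u,u'$: the joint values of its confounders to earlier and later slices;
- $p$: the law of $u'$, as a row vector.

Let $A(x|a,z)$ be the square matrix whose $(u,u')$ entry is $p(u')\prod_iK_i$, averaged over the static confounders. Then
$$\sum_xA(x|a,z)=\mathbf 1p,\qquad T(s,v)=A_1\otimes\cdots\otimes A_c\otimes I_Z .\tag{1}$$
Here $Z$ indexes the confounders passing over the slice. The rows of $T$ are factored as $In_1\times\dots\times In_c\times Z$, and its columns as $Out_1\times\dots\times Out_c\times Z$.

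**Definition 9 (Non-Degeneracy).** A model with balanced sizes is non-degenerate if the following hold for every unit of every self-driven group and every $z$, which we omit from the notation.

- **(R1)** Every $A(x|a)$ is invertible.
- **(R2)** For all $x,a$, the matrices $A(x|a)^{-1}A(\tilde x|a)A(\tilde x|\tilde a)^{-1}A(x|\tilde a)$, as $\tilde x,\tilde a$ vary, generate the full matrix algebra.
- **(R3)** For each $x$ there are row vectors $\mu_a$ such that $\sum_a\mu_aA(\tilde x|a)$ equals $p$ for $\tilde x=x$ and $0$ otherwise.

**Lemma 10.** For each balanced size vector, almost every model is non-degenerate.

*Proof:* We derive each condition from the non-vanishing of finitely many rational functions. It suffices to find one witness for each, and witnesses may have negative entries.

First let the unit be one series. Its matrices are then arbitrary, subject only to $\sum_xA(x|a)=\mathbf 1p$. Any one of them can be $I$, which settles (R1).

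For (R2), choose $\tilde x\ne x$ and distinct $a_1,a_2\ne a$. Since $q_i\ge3$, the six matrices involved can be chosen freely. Let $A(x|a_1)$ and $A(x|a_2)$ be two invertible generators of the matrix algebra, and let the other four be $I$. Generation is certified by a determinant formed from finitely many words in the generators.

For (R3), consider the linear map $\Lambda:(\mu_a)_a\mapsto(\sum_a\mu_aA(x|a))_x$. Its image always lies in
$$W=\Big\{(\sigma_x)_x:\ \sum_x\sigma_x\in\mathbb Rp\Big\}.$$
It equals $W$ when $A(x|a)=1[x=a]\,I$ for all $x\ge1$. So it equals $W$ generically, and $W$ contains the vectors required in (R3).

Now take a larger unit. As a witness, let each series ignore its static confounders and all parents except $(i,t-d_i)$, and let it be generic otherwise. The matrices are tensor products of those just treated, so (R1) and (R2) hold.

For arbitrary parameters, the image of $\Lambda$ lies in $\bigotimes_iW_i$. Indeed, no vertex of the unit is a parent of another, so summing over $x_i$ removes $K_i$ and leaves its outgoing confounders with their prior law. The witness attains $\bigotimes_iW_i$, so generic parameters do too. This gives (R3). ∎

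### 4.2 Changes of Basis

Fix $s$, $v$ and a unit $j$. Obtain $\tilde s$ from $s$ by changing this unit's $a$, and $\tilde v$ from $v$ by changing its $x$. The vertices in $a$ have no children in $C$ after the present slice. Hence
$$sv=\tilde sv,\qquad s\tilde v=\tilde s\tilde v.\tag{2}$$
When the matrices are invertible, call
$$h=T(s,v)^{-1}\,T(s,\tilde v)\,T(\tilde s,\tilde v)^{-1}\,T(\tilde s,v)$$
a *loop* of unit $j$ at $(s,v)$. Let $\mathcal E_j$ be the algebra of matrices acting only on $Out_j\times\dots\times Out_c$, and let $\mathcal E_{c+1}$ be the scalars.

**Lemma 11 (Loops).** The loops of units $j,\dots,c$ at $(s,v)$ lie in $\mathcal E_j$. In a non-degenerate model they generate $\mathcal E_j$.

*Proof:* By (1), a loop of unit $j$ is a tensor product. For $l<j$, the matrix $A_l$ does not depend on the value of unit $j$, so factor $l$ cancels to $I$. Factor $j$ is the matrix in (R2). By downward induction we already have $\mathcal E_{j+1}$, so we can multiply away the later factors. Then (R2) gives $\mathcal E_j$. ∎

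Through Theorem 14, let $M$ be non-degenerate, and let $M'$ have the same observational law. We assume that **either $M'$ is non-degenerate, or $M'$ is any model with the same sizes as $M$.** Primes refer to $M'$.

**Lemma 12 (Change of Basis).** There are invertible matrices $\Gamma(s)$ with $\Gamma(s)\mathbf 1=\mathbf 1$, $\alpha'=\alpha\Gamma(0)$, and
$$\Gamma(s)\,T'(s,v)=T(s,v)\,\Gamma(sv).\tag{3}$$

*Proof:* Let $R(s)$ be the span of the rows $\alpha T\cdots T$ over histories leading from $0$ to $s$. Let $O(s)$ be the span of the columns $T\cdots T\mathbf 1$ over continuations from $s$. Empty products are allowed. We first show that both spaces are all of $\mathbb R^\Omega$.

They are nonzero, and
$$R(s)T(s,v)\subseteq R(sv),\qquad T(s,v)O(sv)\subseteq O(s).$$
Every $T$ is invertible and all states communicate, so these inclusions are equalities. By (2), $R(sv)$ and $O(sv)$ are invariant under loops. By Lemma 11, they are invariant under every matrix acting on a confounder that starts in the latest slice.

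A matrix acting on an older confounder passes through $T$, because that confounder is a factor of $Z$. By induction on the age of the confounder, both spaces are invariant, at every state, under all matrices acting on any one confounder. These generate the full matrix algebra, which proves the claim.

Now form the matrix of values of $f_C$ whose rows are histories leading to $s$ and whose columns are continuations from $s$. It has rank $|\Omega|$, and by Lemma 8 it is the same for both models. Under either assumption on $M'$, we have $|\Omega'|=|\Omega|$. Thus the two models give two full-rank factorizations of it.

There is therefore a unique invertible $\Gamma(s)$ that maps each continuation column of $M'$ to that of $M$, and each history row of $M$ to that of $M'$. Empty products give the first two identities. Continuations beginning with $v$ give (3), since $O'(sv)$ is the whole space. ∎

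Intervening on unit $j$ removes its mechanisms, which replaces $A_j$ by $\mathbf 1p_j$ in (1).

**Lemma 13 (Compatibility with Interventions).** Equation (3) remains true when any set of the factors $A_j$ is replaced by $\mathbf 1p_j$, and the corresponding $A'_j$ by $\mathbf 1p'_j$.

*Proof:* **Step 1: $\Gamma$ is a tensor product.** By (2) and (3), conjugation by $\Gamma(sv)$ carries the loops of $M$ to those of $M'$. By Lemma 11, it carries $\mathcal E_j$ into $\mathcal E'_j$. It is onto: by Lemma 11 if $M'$ is non-degenerate, and by dimension if the sizes agree.

The algebra of $Out_j$ is the commutant of $\mathcal E_{j+1}$ in $\mathcal E_j$, and the algebra of $Z$ is the commutant of $\mathcal E_1$. So conjugation carries each of these onto its primed counterpart. Isomorphisms of full matrix algebras are conjugations (Skolem–Noether). Therefore
$$\Gamma(sv)=\Gamma_1^{out}\otimes\cdots\otimes\Gamma_c^{out}\otimes\Gamma_Z .$$
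Since $\Gamma(sv)\mathbf 1=\mathbf 1$, we can scale every factor to fix $\mathbf 1$. This makes the factors unique, so they depend only on $sv$.

By (1) and (3), $\Gamma(s)$ is a tensor product over the $In_j$ and $Z$, with the same $\Gamma_Z$. Normalize its factors $\Gamma_j^{in}$ in the same way. They depend only on $s$, and there are scalars $\kappa_j(s,v)$ with
$$\Gamma_j^{in}A'_j=\kappa_j\,A_j\,\Gamma_j^{out},\qquad \prod_j\kappa_j=1.\tag{4}$$

**Step 2: all $\kappa_j$ equal $1$.** Applying (4) to $\mathbf 1$ gives $\Gamma_j^{in}A'_j\mathbf 1=\kappa_jA_j\mathbf 1$. Hence $\kappa_j$ does not depend on the values in $v$ of later units.

Suppose $\kappa_l\equiv1$ for $l>j$. Then $\kappa_j=1/\prod_{l<j}\kappa_l$ does not depend on the value of unit $j$ either. Summing over that value gives $\mathbf 1=\kappa_j\mathbf 1$. The claim follows by downward induction.

**Step 3: the priors correspond.** Fix everything except $a$ and $x$ for one unit. Then $\Gamma^{in}$ depends only on $a$, and by (2), $\Gamma^{out}$ depends only on $x$. Summing (4) over the value of the unit gives
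$$\mathbf 1p'=\sum_{\tilde x}A(\tilde x|a)\,\Gamma^{out}(\tilde x)\qquad\text{for every }a.$$
Multiply by the vectors $\mu_a$ of (R3) and sum over $a$. This shows that $p\,\Gamma^{out}(x)$ is a multiple of $p'$. Both have total mass $1$, so they are equal.

Thus $\Gamma^{in}(\mathbf 1p')=\mathbf 1p'=(\mathbf 1p)\Gamma^{out}$. The replaced factors satisfy (4) with $\kappa_j=1$, and taking tensor products proves the lemma. ∎

**Theorem 14 (Identification with Infinite Span).** Let the graph be admissible, and let $M,M'$ be as above. Then $Q[S]=Q'[S]$ for every finite union $S$ of units in a group of infinite span.

*Proof:* Shift $S$ into slices $L+1,\dots,m$. Removing from $f_C$ the mechanisms of all vertices outside $S$ gives $Q[S]$, since the confounders distributed by $\alpha$ do not touch $S$.

If the group is self-driven, this removal is the replacement in Lemma 13. The matrices $\Gamma$ then cancel along the product, and the two models give the same value.

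Otherwise the group is one series with no directed edge to itself. Its mechanisms are removed by summing $f_C$ over the corresponding values, and Lemma 8 applies. ∎

This also identifies the direct effect $P(w|do(Pa(w)))=Q[\{w\}]$ at every vertex of such a group, because it is a marginal of the C-factor of the unit of $w$.

### 4.3 The Chain-ID Algorithm

Consider one series with $V_t\to V_{t+1}$ and $V_t\leftrightarrow V_{t+1}$. Let $U_t$ be the latter confounder, of size $k$. Here the method reduces to one linear system, and binary values are allowed. The algorithm reweights the past, using negative weights where necessary, until the present value is certain.

> **Function Chain-ID**$(x,m,P)$
>
> INPUT: a value $x$ and the law $P$ of $(V_{-m},\dots,V_m)$
>
> OUTPUT: the distribution $P(V_1,\dots,V_m|do(V_0=x))$, or FAIL
>
> 1. Let $h$ range over values of $(V_{-m},\dots,V_{-1})$, and $f$ over values of $(V_1,\dots,V_m)$.
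> 2. Find real weights with $\sum_h\lambda_h=1$ and $\sum_h\lambda_hP(V_0=\tilde x,f\mid h)=0$ for all $f$ and all $\tilde x\ne x$. If there are none, return FAIL.
> 3. Return $f\mapsto\sum_h\lambda_hP(V_0=x,f\mid h)$.

**Theorem 15 (Correctness).** Let $q\ge2$ and $m\ge qk$. For almost every model, Chain-ID succeeds, and every solution of line 2 gives the correct output.

*Proof:* Let $R_m(a)$ be spanned by the vectors $P(U_{-1}=\cdot\mid h)$ with $h$ ending in $a$. Let $O_m(a)$ be spanned by the vectors $P(f\mid V_0=a,U_0=\cdot)$. These spaces increase with $m$, and
$$R_{m+1}(x)=\sum_aR_m(a)A(x|a),\qquad O_{m+1}(a)=\sum_xA(x|a)O_m(x).$$
By counting dimensions, both families are stable from $m=qk$ on.

The stable spaces at $a=0$ are invariant under $A(0|0)$ and $A(1|0)A(0|1)$. Since $A(0|0)$ and $A(0|1)$ are free, these two matrices generically generate the full algebra. The proofs of (R1) and (R3) in Lemma 10 need only $q\ge2$. So generically all the spaces equal $\mathbb R^k$, and (R3) supplies a solution of line 2.

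Given any solution, put $\sigma_{\tilde x}=\sum_h\lambda_hP(V_0=\tilde x,U_0=\cdot\mid h)$. For $\tilde x\ne x$, this vector is orthogonal to $O_m(\tilde x)$, so it vanishes. Since $U_0$ is independent of $h$, we have $\sum_{\tilde x}\sigma_{\tilde x}=p$. Hence $\sigma_x=p$, and the output is
$$\sum_up(u)P(f\mid V_0=x,U_0=u)=P(f|do(V_0=x)).\qquad∎$$

## 5 Non-Identifiability

In this section the graph is arbitrary and $q_i\ge2$.

Call a finite, bidirected-connected set $F$ *simple* if it contains at most one vertex of each series. Its shifts are then disjoint. Choose a bidirected spanning tree $\tau$ of $F$, and fix the sizes of all types not in $\tau$. Let $\Theta^N$ be the model space in which the types of $\tau$ have size $N$.

For $S\subseteq F$, let $\Phi_S$ be the table obtained by averaging $\prod_{w\in S}K_w$ over the confounders of $\tau$ only. Let $b(M)$ list these tables, together with the parameters of the series not meeting $F$ and of the types not in $\tau$. The length of this list does not depend on the sizes in $\tau$.

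By Lemma 7, $b(M)$ determines all observational and interventional probabilities. Truncating along whole shifts of $F$ shows that the observational law involves the tables only through $\Phi_F$.

A counterexample with enlarged hidden domains might be exceptional in the larger model space. The next lemma moves such counterexamples back to the original sizes.

**Lemma 16 (Returning to Fixed Sizes).** The following holds for all large $N$. Let $e$ be a linear function of $P(Y|do(X=x))$. Suppose that for almost every $M\in\Theta^N$ there is a continuous path of models $M_\varepsilon$, for small $\varepsilon\ge0$, such that:

- $M_0$ is $M$ with independent, unused components added to the confounders of $\tau$;
- all $M_\varepsilon$ have the same observational law;
- $b(M_\varepsilon)$ is differentiable at $0$, and $e(M_\varepsilon)$ has a nonzero derivative there.

Then $P(Y|do(X))$ is not generically identifiable in $\Theta^N$.

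*Proof:* Let $\rho$ be the largest rank of the differential of $b$, over all sizes for $\tau$. Splitting a hidden value into two copies is a smooth operation that preserves $b$. So for all large $N$, the rank is $\rho$ almost everywhere in $\Theta^N$.

Take $M$ of rank $\rho$. Adding unused components is also smooth and preserves $b$. Hence the rank at $M_0$ is at least $\rho$, and by maximality it equals $\rho$ near $M_0$. By the constant rank theorem, $b$ maps a neighbourhood of $M_0$ onto a $\rho$-dimensional manifold.

Near $M$, the map $b$ on $\Theta^N$ is a submersion into this manifold. A local section therefore lifts $b(M_\varepsilon)$ to a path through $M$ in $\Theta^N$. Along it the law is constant and $e$ has a nonzero derivative.

So at almost every point, $de$ is outside the span of the differentials of the observational probabilities. Choose such a point where this span has its largest dimension $r$. There are local coordinates in which the law depends on the first $r$ coordinates and $e$ is the next one. By Fubini's theorem, removing a null set cannot make $e$ a function of the law. ∎

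**Theorem 17 (Simple Hedges).** Suppose $P(Y|do(X))$ has a hedge $(F,F')$ with $F$ simple. Let $\tau$ be a spanning tree of $F$ that contains a spanning tree $\tau'$ of $F'$. Then, whatever the other sizes, the effect is not generically identifiable in $\Theta^N$ for all large $N$.

*Proof:* **Step 1: the test function.** Let each vertex of $An\setminus Y$ choose a child in $An$. Let $\Pi$ consist of $F'$ and all vertices reached from it by these choices. This is a forest with roots $Y'=\Pi\cap Y$. For $w\in\Pi$, let $\pi_w$ be the sum modulo $2$ of the values of the vertices of $\Pi$ that chose $w$. Put
$$e=E\big[(-1)^{\sum_{y\in Y'}V_y}\,\big|\,do(X=0)\big],\qquad \psi_w=1[v_w=\pi_w]-1[v_w=1-\pi_w]\quad(w\in F').$$

**Step 2: a perturbation that preserves the law.** Let $J$ be the set of joint values of $F\setminus F'$. Add a label in $J$ and a sign to each confounder of $\tau$, and a second sign to each confounder of $\tau'$. All additions are independent and uniform. Let $\sigma_w$ and $\sigma'_w$ be the products of the first and second signs at $w$.

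For each $r\in F\setminus F'$, choose a child $ch(r)\in F$. For $j\in J$, define
$$g_w^j=\gamma_w^j\prod_{r:\,ch(r)=w}1[v_r=j_r],$$
where $\gamma_w^j=\psi_w$ for $w\in F'$, and otherwise
$$\gamma_w^j=K_w(j_w|\cdot)\,\big(1[v_w=j_w]-1[v_w=j_w+1\bmod q_w]\big).$$
Let $g_w=g_w^j$ if all labels at $w$ equal $j$, and $g_w=0$ if they disagree. At every shift of $F$, replace $K_w$ by
$$K_w+\xi_w\sigma_wg_w+\eta_w\sigma'_w\psi_w,$$
with the last term present only for $w\in F'$. Choose the constants to tend continuously to $0$ with $\varepsilon$, and to satisfy
$$\prod_{w\in F'}\eta_w=\varepsilon,\qquad \prod_{w\in F}\xi_w=-\varepsilon|J|^{|F|-1}.$$
Both added terms sum to zero over $v_w$, so this defines a model $M_\varepsilon$ for small $\varepsilon$.

Expand $\Phi_S$ and average over the signs. Since the trees are connected, a product containing a $\xi$-term survives only if all of $F$ contributes one. A product containing an $\eta$-term survives only if all of $F'$ contributes one.

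In the first case all $|F|-1$ labels must agree, and
$$\sum_j\prod_{w\in F}g_w^j=\prod_{w\in F'}\psi_w\prod_{w\in F\setminus F'}K_w .$$
The two contributions therefore cancel when $S=F$. In general,
$$\Phi_S^\varepsilon=\Phi_S+\varepsilon\,1[F'\subseteq S\subsetneq F]\;\Phi_{S\setminus F'}\prod_{w\in F'}\psi_w .\tag{5}$$
In particular $\Phi_F$ is unchanged, and so is the observational law.

**Step 3: the effect changes.** Apply Lemma 7 using whole shifts of $F$, with $X$ removed. By (5), only finitely many shifts are affected: those $t$ for which $F+t$ meets $X$ and $F'+t$ does not. They include $t=0$.

Thus $e(M_\varepsilon)$ is a polynomial in $\varepsilon$. Its linear coefficient is the sum over these shifts of
$$\lambda_t(M)=\sum_{\zeta\in\{0,1\}^{F'}}(-1)^{\sum_w\zeta_w}\,E_{t,\zeta}\big[(-1)^{\sum_{y\in Y'}V_y}\big].$$
Here $E_{t,\zeta}$ refers to $M$ under $do(X=0)$, with the mechanisms on $F'+t$ replaced by the shifted rules $v_w=\pi_w+\zeta_w\bmod2$. Each $\lambda_t$ is a finite combination of interventional probabilities, so it is rational in $M$.

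It remains to show that $\sum_t\lambda_t$ is not identically zero. Let every vertex output the sum modulo $2$ of a uniformly random subset of its parents. This model lies on the boundary of $\Theta^N$, but it has $K_i(0|\cdot)\ge1/2$. By Lemma 7, each $\lambda_t$ is continuous there.

In this model all values are $0$ before the modified vertices. Given the random subsets, $\sum_{y\in Y'}V_y$ is a linear form in $\zeta$ modulo $2$. So $\lambda_t$ equals $2^{|F'|}$ times the probability that this form is $\sum_w\zeta_w$, and $\lambda_t\ge0$.

For $t=0$, this event occurs whenever each vertex of $\Pi\setminus F'$ selects exactly its predecessors in the forest. Hence $\lambda_0>0$. The derivative is nonzero almost everywhere, and Lemma 16 applies. ∎

The next lemma shows that Theorem 14 cannot be extended from unions of units to arbitrary sets.

**Lemma 18 (Splitting a Unit).** Take two series with directed edges from $(1,t)$ to both $(1,t+1)$ and $(2,t+1)$, and from $(2,t)$ to $(2,t+1)$. Add a confounder $(2,t)\leftrightarrow(2,t+1)$ of size at least $2$, and a static confounder $(1,t)\leftrightarrow(2,t)$ of large size $N$. Then $P(V_{2,0},V_{2,1}|do(V_{1,0}))$ is not generically identifiable.

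*Proof:* Let $F$ be slice $0$, and write the unit matrix as $A(x,y|x^-,y^-)$. Put
$$\Gamma(x)=I+\varepsilon\,1[x=0]\,(I-\mathbf 1p).$$
These matrices fix $\mathbf 1$ and $p$. So replacing $A$ by $\Gamma(x^-)^{-1}A\,\Gamma(x)$ preserves the observational law.

Let $\Delta(x,y)$ be the resulting change in $\Phi_F$, with its other arguments omitted. It is $O(\varepsilon)$. It sums to zero over $y$, because $\sum_yA=\phi(x)\mathbf 1p$, where $\phi=\Phi_{\{(1,0)\}}$.

To realize this change, add to the static confounder a uniform sign $\sigma$ and a uniform label $j\in\{0,\dots,q_1-1\}$. Add $\sqrt\varepsilon\,\sigma\,(1[x=j]-\phi(x))$ to $K_1$, and add
$$\sum_{\tilde x}\Delta(\tilde x,y)+q_1\varepsilon^{-1/2}\sigma\,\Delta(j,y)$$
to $K_2$. Averaging the product changes $\Phi_F$ by exactly $\Delta$.

Under $do(V_{1,0}=0)$, slice $0$ is summed over $x$, while slice $1$ receives $x^-=0$. The matrices $\Gamma(x)\Gamma(0)^{-1}$ no longer cancel, and the resulting derivative is rational in $M$.

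Take series $1$ i.i.d. uniform, and let series $2$ depend only on its dynamic confounders. The derivative of the probability of $(y_0,y_1)$ is then
$$(1/q_1-1)\operatorname{Cov}\big(1[V_{2,0}=y_0],\,1[V_{2,1}=y_1]\big),$$
which can be nonzero. Apply Lemma 16. ∎

## 6 Complete Generic Identification

Say that $X$ *splits* a unit if, in some slice, it contains some but not all of its vertices. This cannot happen in a group without static confounders.

**Theorem 19 (Complete Criterion).** Let the graph be admissible, and let $X$ split no unit of a group of infinite span. Then $P(Y|do(X))$ is generically identifiable over the balanced size vectors **if and only if no hedge for it lies in a finite C-component**. In that case, almost every model also agrees on this effect with every model that has the same sizes and the same observational law.

*Proof:* (**if**) By Lemma 10, we may take $M,M'$ as in Theorem 14. Let $t_Y$ be the last time in $Y$. Let $S_m$ be the union of:

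- the sets $(C\times(-m,t_Y])\setminus X$, for the groups $C$ of infinite span;
- the C-components $D'$ of $An$ that belong to groups of finite span and contain a vertex later than $-m$.

Then $Q[S_m]$ is the product of the C-factors of these sets. Those of the first kind agree in the two models by Theorem 14.

A set $D'$ of the second kind lies in a finite C-component $D$, and $Q[D]$ is determined by Lemma 8. By Lemma 4(2), $Q[D']$ is determined too, unless a set $F\supsetneq D'$ as in that lemma exists.

Such an $F$ contains a vertex outside $D'$ that is joined to $D'$ by a confounder. This vertex is not in $An$, so its directed path to $D'$ within $F$ meets $X$. Then $(F,D')$ is a hedge in a finite C-component, contrary to the hypothesis. Lemma 7 now shows that the effects agree.

(**only if**) A C-component containing two vertices of one series is invariant under a nonzero shift, so it is infinite. A hedge in a finite C-component is therefore simple. Balance places no restriction on the sizes of its confounders, so Theorem 17 applies. ∎

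Every DCN of finite span satisfies the hypotheses. For those networks, the hedge criterion thus remains exact after discarding null sets. The fully confounded network of Section 1.3 is self-driven, balanced and has no finite C-component, so all its effects are generically identifiable.

**Corollary 20 (Harmless Confounding).** Fix a shift-invariant pattern of confounders and domains with $q_i\ge3$. The following are equivalent:

1. For every choice of directed edges, every causal effect is generically identifiable over all size vectors.
2. Every confounder joins two vertices of the same series.

*Proof:* Assume (2). Every group is a single series, so the graph is admissible, all sizes are balanced, and no unit can be split. Finite C-components are single vertices and contain no hedge. Theorem 19 gives (1).

If a confounder joins different series, place a directed edge alongside it. Its endpoints form a simple hedge, and Theorem 17 contradicts (1). ∎

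## 7 Conclusions

### 7.1 Summary

For generic finite-valued models, the time span of confounding plays an unexpected role. With finite span, every hedge is an obstruction. With infinite span, within the class of Theorem 19, no hedge is. The effects recovered in this way are beyond do-calculus, since a do-calculus derivation would also be valid in the exceptional models.

### 7.2 Future Work

We have not classified all DCNs. Theorem 17 shows that balance cannot simply be dropped, and Lemma 18 shows that a general criterion must involve more than simple hedges. Binary series of infinite span are covered only by Theorem 15. Finally, our results concern exact distributions. Estimation near degenerate models remains to be studied.
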